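# CERTIFICATION WITHOUT PREDICTION: A SHARP 4/3-POWER LAW FOR CORPUS DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold decision about a corpus can be certified by learning to predict reference labels from cheap proxies and betting on the prediction errors. Foveal Search follows this design. We determine how much the design itself can lose, for binary labels acquired uniformly without replacement, thresholds in $[1/4,3/4]$, and error tolerance $\delta\le1/4$. We first construct a high-rank proxy table on $N$ items that fits the labels exactly. At fixed $\delta$, every procedure that accumulates a test supermartingale label by label needs $\Omega(N)$ labels in the worst case, although $O(N^{3/4})$ suffice. We then prove that no larger gap is possible. If any valid procedure has expected cost at most $n$ on an arbitrary family of label vectors, betting with suitable predictors costs $O(n+n^{4/3}/\log^{1/3}(1/\delta))$ on that family. We also determine the worst-case tradeoff at each small margin, up to constants. The predictors depend on the family, may be nonlinear, and need not be efficiently computable.

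## 1 INTRODUCTION

Reference judgments are expensive, while proxy scores can often be computed for a whole corpus. Prediction-powered inference uses the scores to predict the judgments and a labeled sample to correct the predictions (Angelopoulos et al., 2023). Foveal Search makes this approach sequential (Anonymous, n.d.). It fits a proxy combination to earlier labels, bets on the next residual, and bounds the expected cost of a certified verdict, including the labels spent on fitting.

One could try to improve that bound through a better learner, another refitting schedule, or different bets. All such changes keep a common premise: proxies help by making the next label predictable. This leaves a more basic question. Can a corpus be certified before its labels can be predicted, and if so, how much earlier?

We show that it can. In our example, the proxies divide the corpus into pairs of strata that should carry opposite labels. Predicting most labels requires visiting most pairs. Certifying the mean requires only a few samples that fall on both sides of a pair. The resulting polynomial gap holds against every test supermartingale updated after each label, whatever its learner.

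Our main result is the converse. From any valid procedure, we obtain predictors accurate enough for betting. The proof shows that if further samples leave many labels uncertain, some of those labels can be changed to reverse the verdict without being detected. For binary labels, uniform acquisition, and thresholds in $[1/4,3/4]$, the converse matches the example in its dependence on cost, margin, and error tolerance, with no logarithmic slack.

## 2 Problem Formulation

Let $E=\{1,\dots,N\}$ have a known proxy table and unknown labels $y\in\{0,1\}^N$. Throughout, $\tau\in[1/4,3/4]$ and $0<\delta\le1/4$. Write

$$
\mu(y)=\frac1N\sum_i y_i,\qquad d(y)=|\mu(y)-\tau|,\qquad L=\log\frac1\delta .
$$

The verdict is $\mathbf 1\{\mu(y)>\tau\}$, and $d(y)$ is the margin. A procedure reads items uniformly without replacement, may use private randomness, and stops after $T\le N$ labels. It is *valid* if it errs with probability at most $\delta$ for every $y\in\{0,1\}^N$.

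A *betting procedure* maintains nonnegative processes $M_t^\pm$ with $M_0^\pm\le1$, where $t$ counts labels. With respect to the observed history, $M^+$ must be a supermartingale whenever $\mu(y)\le\tau$, and $M^-$ must be one whenever $\mu(y)>\tau$. Unless the observed labels force its answer, the procedure may return 1 only when $M_T^+\ge1/\delta$, and 0 only when $M_T^-\ge1/\delta$. Ville's inequality makes it valid. Foveal Search belongs to this class, as do its variants with any predictable controls, bets, or mixtures.

For a nonempty family $\mathcal Y\subseteq\{0,1\}^N$, define

$$
\mathsf T_{\rm opt}(\mathcal Y)=\inf_{\text{valid}}\max_{y\in\mathcal Y}\mathbb E_y[T],
\qquad
\mathsf T_{\rm bet}(\mathcal Y)=\inf_{\text{betting}}\max_{y\in\mathcal Y}\mathbb E_y[T].
$$

The family specifies where a procedure should be cheap, for example on labels with a given margin that some proxy combination fits well. Validity is still required outside it.

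A *$p$-sample* reveals each item's label independently with probability $p$. A *$k$-label predictor* maps the labels on a uniform $k$-subset to a vector $g\in[0,1]^N$. Its risk is $\mathbb E\|y-g\|^2$, where $\|f\|^2=N^{-1}\sum_i f_i^2$.

A procedure can always obtain a *fresh* uniform $k$-subset, independent of its history, for at most $k$ labels. It draws the overlap with the read items from the hypergeometric law, reuses that many read items chosen uniformly, and acquires the rest. A binomial choice of $k$ gives a fresh $p$-sample. The letters $c,C$ denote positive universal constants.

## 3 Two Certification Procedures

The first procedure checks a relation between labels. The second keeps the evidence construction of Foveal Search and changes its predictor.

### 3.1 Certifying by Collisions

Fix an integer $r$ and parameters satisfying

$$
0<d\le2^{-7},\qquad \tau=\tfrac12-d,\qquad 4L/d\le r\le L/d^2,\qquad 2r\mid N. \tag{1}
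$$

Split $E$ into equal strata $A_1,A_1',\dots,A_r,A_r'$. For $\omega\in\{0,1\}^r$, let $y^\omega$ equal $\omega_j$ on $A_j$ and $1-\omega_j$ on $A_j'$. Each $y^\omega$ has mean $1/2$ and margin $d$.

Take these vectors as the proxy columns. Their covariance has rank $r$, and each $y^\omega$ has zero residual variance at Foveal Search's default $\ell_1$ coefficient radius $R=1$. The $r$ columns $(1+\mathbf 1_{A_j}-\mathbf 1_{A_j'})/2$ also give exact fits, at radius $R=r$.

Set $\nu=2\sqrt{L/(rd)}\le1$ and $p=2r\nu/N$. In each round, draw a fresh $p$-sample, and let $F$ count the indices $j$ for which it contains a zero in both $A_j$ and $A_j'$. Add $L/2-F\log2$ to a score that starts at zero. Return 1 when the score reaches $L$, or the exact verdict once all items have been read.

### 3.2 Betting with General Predictors

Suppose $\mathcal Y$ is partitioned into classes $\mathcal Y_j$. Class $j$ has a common verdict, margins at least $\underline d_j>0$, and a $k$-label predictor $g_j$ with risk at most $V_j$ on that class. Choose weights $w_j>0$ whose sum is at most one for each verdict.

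Each round computes the predictors from a fresh $k$-subset and then bets on $k$ new items. Let $U_t$ be the unread set before query $I_t$. We use the residual correction of Foveal Search:

$$
D_{j,t}=\frac{|U_t|}{N}\left\{y_{I_t}-g_j(I_t)+\frac{\sum_{i\in U_t}g_j(i)}{|U_t|}-\frac{N\tau-\sum_{i\notin U_t}y_i}{|U_t|}\right\}. \tag{2}
$$

Component $j$ starts at one and is multiplied by $1\pm\lambda_jD_{j,t}$, with the plus sign for verdict 1 and $\lambda_j=\min\{1/4,\underline d_j/(4V_j)\}$. The weighted sums for the two verdicts are $M^\pm$. We stop when either reaches $1/\delta$ or the verdict is forced.

## 4 Theoretical Analysis

We separate the two costs, extract a predictor from an arbitrary procedure, and use it to bound the gap. Proofs appear in Appendices A–C. Both directions involve the increasing function

$$
\Phi_d(\rho)=\rho\log\left(1+\frac{L}{\rho d^2}\right).
$$

### 4.1 A Lower Bound for Every Betting Procedure

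**Theorem 1 (Separation).** *Assume (1). Let $\mathcal Y$ contain every $y^\omega$, and suppose each member of $\mathcal Y$ differs from some $y^\omega$ on at most $Nd/32$ items. Then*

$$
\boxed{\mathsf T_{\rm opt}(\mathcal Y)\le24\sqrt{rL/d},\qquad
\mathsf T_{\rm bet}(\mathcal Y)\ge c\min\{N,\Phi_d(r)\}.}
$$

Taking $r=N/2$ and $d=\sqrt{2L/N}$ gives the extreme case.

**Corollary 1.** *For every even $N\ge2^{15}L$, there are a threshold, a proxy table of rank $N/2$, and a family of exactly fitted label vectors with*

$$
\mathsf T_{\rm opt}\le15N^{3/4}L^{1/4},\qquad \mathsf T_{\rm bet}\ge cN.
$$

On this family, no change of learner or bets lets Foveal Search read a vanishing fraction of the corpus.

### 4.2 Certification Yields Prediction

**Theorem 2 (Predictor extraction).** *Let $d>0$ and $\max\{1,L/d\}\le n\le N/256$. Suppose all members of $\mathcal Y$ have the same verdict and margin at most $2d$, and some valid procedure has expected cost at most $n$ on each. For every integer $\ell\ge1$, there is a $k$-label predictor with*

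$$
k\le C\ell\,\frac{dn^2}{L},\qquad
\max_{y\in\mathcal Y}\mathbb E\|y-g\|^2\le C\left(\ell\,\frac{nd^2}{L}+e^{-\ell}\right).
$$

The bounds involve neither the corpus size nor any measure of the family's complexity.

### 4.3 The Largest Possible Gap

**Proposition 1 (Cost of betting).** *For $1\le k\le N$, Section 3.2 defines a betting procedure. For $y\in\mathcal Y_j$,*

$$
\mathbb E_y[T]\le2k+16\left(\frac1{\underline d_j}+\frac{V_j}{\underline d_j^2}\right)\log\frac3{2\delta w_j}.
$$

Combining the last two results gives our main bound.

**Theorem 3 (The 4/3-power law).** *Every family with $\mathsf T_{\rm opt}(\mathcal Y)\le n$ satisfies*

$$
\boxed{\mathsf T_{\rm bet}(\mathcal Y)\le C\left(n+\frac{n^{4/3}}{L^{1/3}}\right).} \tag{3}
$$

*If all its margins lie in $[d/2,2d]$ for some $d>0$, then*

$$
\boxed{\mathsf T_{\rm bet}(\mathcal Y)\le C\min\left\{N,\ n+\Phi_d\!\left(\frac{dn^2}{L}\right)\right\}.} \tag{4}
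$$

*Each bound is attained by a census or by the procedure of Section 3.2.*

Corollary 1 shows that (3) is sharp. Theorem 1 matches (4) at $n=24\sqrt{rL/d}$ for every choice in (1). These values run from order $L/d$ to order $L/d^{3/2}$. Costs of smaller order occur only when a constant fraction of the corpus is read (Lemma 3). For larger $n$, the term $\Phi_d(dn^2/L)$ has already reached the label-only order $L/d^2$.

Since $\log(1+z)\le\sqrt z$, equation (4) also gives $\mathsf T_{\rm bet}/\mathsf T_{\rm opt}\le Cd^{-1/2}$ at margin scale $d$. Corollary 1 attains this order.

## 5 Related Work

**Prediction-assisted inference.** Prediction-powered e-values allow predictors to change during a test (Csillag et al., 2025). MultiPPI is minimax optimal for budgeted estimation with known covariance (Cowen-Breen et al., 2026). Foveal Search bounds the stopped cost of one learner, using the without-replacement framework of Waudby-Smith and Ramdas (2020). Equation (2) and the log-growth argument for Proposition 1 come from Foveal Search. We compare this whole approach with all valid procedures.

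**Optimality of betting.** Waudby-Smith et al. (2025) obtain matching rejection-time bounds within betting classes as $\delta\to0$. Zhou et al. (2026) prove first-order optimality results with adaptive labeling designs. Closest in aim, Clerico (2024) shows that coin betting is complete among single-round e-variables for a bounded mean, but not among e-processes under an i.i.d. null. Ramdas et al. (2022) show that test supermartingales are powerless for testing exchangeability, and our lower bound uses their idea of switching between null laws. To our knowledge, the worst-case label cost of this restriction for corpus means has not been determined before. Our lower bound does not cover general e-processes.

**Testing and learning.** Testing can take fewer samples than learning (Kearns and Ron, 2000), and collision counts are a standard tool (Goldreich and Ron, 2000). Theorem 2 limits that advantage for certified means. Its proof borrows the conditioning argument behind pinning lemmas (Montanari, 2008), leave-one-out information for erasure channels (Ashikhmin et al., 2004), and the Bhattacharyya supermartingale (Arıkan, 2009).

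## 6 Conclusion

For binary labels, uniform acquisition, and thresholds in $[1/4,3/4]$, requiring evidence to accumulate through label-by-label bets can raise the optimal cost to the power $4/3$, and no further. The converse is an existence result with unoptimized constants, and it does not assert that Foveal Search's linear learner attains the bound. Computing the predictors efficiently remains open.

## AI USE STATEMENT

An AI system derived the results and wrote this manuscript. The proofs have not been independently or formally verified.

## REFERENCES

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Foveal Search: Learning proxy combinations for certified corpus decisions. Manuscript, n.d.

E. Arıkan. Channel polarization. *IEEE Transactions on Information Theory*, 2009.

A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, 2004.

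E. Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, 2024.

C. Cowen-Breen et al. Multiple-prediction-powered inference. *ICLR*, 2026.

D. Csillag, C. Struchiner, and G. Goedert. Prediction-powered e-values. *ICML*, 2025.

O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.

M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *Journal of Computer and System Sciences*, 2000.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

A. Ramdas, J. Ruf, M. Larsson, and W. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 2022.

I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

I. Waudby-Smith, R. Sandoval, and M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818, 2025.

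D. Zhou, J. Xie, and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

## A Proof of the Separation

Write $\operatorname{kl}$ for Bernoulli relative entropy. By data processing, there is a universal $c_0>0$ such that, for $\delta\le1/4$,

$$
P(\mathcal A)\ge\tfrac12,\quad Q(\mathcal A)\le\tfrac32\delta
\quad\Longrightarrow\quad
\operatorname{KL}(P\|Q)\ge\operatorname{kl}(\tfrac12,\tfrac32\delta)\ge c_0L. \tag{5}
$$

### A.1 The Collision Procedure

**Validity.** Only an answer of 1 can be wrong, so suppose $\mu(y)\le\tau$. Let $\alpha_j,\alpha_j'$ be the fractions of zeros in $A_j,A_j'$, and put $e_j=(\alpha_j+\alpha_j'-1)_+$. Then $\sum_je_j\ge2rd$. If $e_j>0$, the smaller fraction is at least $e_j$ and the larger is at least $1/2$. Pair $j$ is therefore counted with probability at least

$$
(1-e^{-\nu e_j})(1-e^{-\nu/2})\ge\nu^2e_j/8.
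$$

These probabilities sum to at least $L$, and the events are independent. Hence $\mathbb E[2^{-F}]\le e^{-L/2}$. The rounds are independent, so Ville's inequality for the exponentiated score bounds the error by $\delta$.

**Cost.** Suppose $y$ differs from $y^\omega$ on at most $Nd/32$ items. A counted pair requires a sampled altered item and a sampled item in the opposite stratum. Thus $\mathbb E F\le(pNd/32)\nu=L/4$, and the score has drift at least $L/4$. Its value at stopping is at most $3L/2$. By Wald's identity, there are at most six rounds in expectation, each with expected sample size $pN=4\sqrt{rL/d}$. A second application of the identity gives the cost bound.

### A.2 The Betting Lower Bound

Draw $\omega$ uniformly, and let $P$ be the resulting law of the history. Put

$$
x=rd^2/L\in[4d,1],\qquad k=\lfloor c_1\min\{N,\Phi_d(r)\}\rfloor,\qquad m=Nx^{1/4}/4,
$$

where $c_1\le1/16$ and $128c_1<c_0$. Call a pair $A_j\cup A_j'$ *untouched* if none of its items has been read. Let $m_t$ count the items in untouched pairs after $t$ draws.

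A given pair is untouched after $k$ draws with probability at least

$$
(1-2/r)^k\ge e^{-4k/r}\ge(1+1/x)^{-1/4}\ge x^{1/4}/2.
$$

These events are pairwise negatively correlated, so their count has variance at most its mean. Chebyshev's inequality gives

$$
P(m_k<m)\le\frac8{rx^{1/4}}\le2d^{3/4}\le\frac18. \tag{6}
$$

Let $h=\lceil Nd\rceil$. By (1), $h\le2Nd\le m/4$. Define another law $Q$, and truncate both laws at time $k$ or when $m_t<m$, whichever comes first. Under $Q$, the next item is uniform among the unread items. If its pair has been touched, its label follows the established pattern. Otherwise its label is 1 with probability $1/2-h/m_{t-1}$, whereas $P$ uses $1/2$.

At each history, this transition is an average of transitions under fixed label vectors consistent with that history. Those vectors follow the pattern on touched pairs and have exactly $m_{t-1}/2-h$ ones elsewhere. Each has $N/2-h\le N\tau$ ones in total. Consequently, $M^+$ is a $Q$-supermartingale.

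Let $\mathcal A$ be the event that the procedure returns 1 with $T\le k$ and $m_T\ge m$. The same vectors show that this answer is not forced. Ville's inequality therefore gives $Q(\mathcal A)\le\delta$.

For $z\le1/4$, we have $\operatorname{kl}(1/2,1/2-z)\le4z^2$. An untouched pair is drawn with probability at most $2m_{t-1}/N$. The chain rule gives

$$
\operatorname{KL}(P\|Q)\le k\frac{8h^2}{Nm}
\le128c_1L\,x^{3/4}\log(1+1/x)<c_0L.
$$

By (5), $P(\mathcal A)<1/2$. Together with (6) and validity, this yields $P(T\le k)\le1/2+1/8+1/4$. Thus $\mathbb E_P T\ge(k+1)/8$, which proves Theorem 1. ∎

## B Proof of Predictor Extraction

We treat verdict 1. For verdict 0, complement the labels and the threshold. The perturbation below crosses the threshold strictly, so ties do not matter.

For a prior $\pi$ on label vectors, write

$$
u_i=\pi(y_i=0),\qquad q_i=1-u_i,\qquad v_i=u_iq_i.
$$

Represent an $s$-sample by $X\in\{0,1,*\}^N$, where $*$ means unobserved, and set $u_i^s=\Pr(y_i=0\mid X_{-i})$. For $Z\ge0$, let $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. Recall that $0\le\operatorname{Ent}(Z)\le\operatorname{Var}(Z)/\mathbb EZ$.

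### B.1 Detecting Altered Labels

**Lemma 1.** *Let $y$ have any prior, and let $X$ be an $s$-sample with $s\le1/2$. Independently reset each $y_i$ to zero with probability $a_i\le1/2$, and let $\widetilde X$ be an $s$-sample of the result. Let $\Gamma$ be any set of items with $u_i>0$ and $b_i:=a_i/u_i\le1/2$. Then*

$$
\operatorname{KL}(X\|\widetilde X)\le s\sum_{i\notin\Gamma}2a_i+s\sum_{i\in\Gamma}\{3b_i^2v_i+b_i\operatorname{Ent}(u_i^s)\}.
$$

*Proof.* Set $b_i=0$ outside $\Gamma$. For a partial labeling $x$, let $\pi[x]$ be the probability that $y$ agrees with it. Define $\widetilde\pi[x]$ in the same way for the altered vector. The divergence equals $\mathbb E\log(\pi[X]/\widetilde\pi[X])$, and

$$
\widetilde\pi[x]=\sum_{A\subseteq x^{-1}(0)}\pi[x\setminus A]\prod_{i\in A}a_i\prod_{i\in\operatorname{dom}(x)\setminus A}(1-a_i),
$$

where $x\setminus A$ erases the entries in $A$. Include each observed zero $i$ in a random set $A$ independently with probability $b_i$, and put $X'=X\setminus A$. Jensen's inequality with this law of $A$ gives

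$$
\operatorname{KL}(X\|\widetilde X)\le\mathbb E\log\frac{\pi[X]}{\pi[X']}
+s\sum_i\left\{q_i\log\frac1{1-a_i}+u_i\operatorname{kl}(b_i,a_i)\right\}. \tag{7}
$$

Outside $\Gamma$, the braces equal $-\log(1-a_i)\le2a_i$. Inside $\Gamma$, they equal

$$
b_iu_i\log\frac1{u_i}+\operatorname{Ent}\bigl(1-b_i(1-y_i)\bigr)
\le b_iu_i\log\frac1{u_i}+2b_i^2v_i. \tag{8}
$$

The posterior given $X$ is $\pi$ conditioned on agreement with $X$, so $I(y;X)=-\mathbb E\log\pi[X]$. The posterior given $X'$ is supported on vectors that agree with $X'$, so $I(y;X')\ge-\mathbb E\log\pi[X']$. Since $y\to X\to X'$ is a Markov chain, the first term of (7) is at most $-I(y;X\mid X')$.

Given $y$, the pairs $(X_i,X_i')$ are independent, and pair $i$ depends only on $y_i$. Because conditioning reduces entropy,

$$
I(y;X\mid X')\ge\sum_i\{H(X_i\mid X_i',X_{-i})-H(X_i\mid X_i',y_i)\}
=\sum_iI(y_i;X_i\mid X_i',X_{-i}).
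$$

Condition on $X_{-i}$ and abbreviate $u'=u_i^s$. Given also $X_i'=*$, the probability that $y_i=0$ is

$$
\bar u=u'\frac{1-s+sb_i}{1-s+sb_iu'}\le u'e^{b_i(1-u')}.
$$

The event $\{X_i'=*,X_i=0\}$ has probability $sb_iu'$ and moves this posterior to one. Mutual information is the expected divergence of the updated posterior from the previous one. Keeping only this event gives

$$
I(y_i;X_i\mid X_i',X_{-i})\ge sb_i\mathbb E\left[u'\log\frac1{\bar u}\right]
\ge sb_i\mathbb E\left[u'\log\frac1{u'}\right]-sb_i^2v_i.
$$

Substituting this and (8) into (7) proves the lemma, because $\mathbb Eu'=u_i$. ∎

### B.2 Little Uncertainty Can Remain Stalled

Assume the hypotheses of Theorem 2. Put $p=64n/N\le1/4$ and $\gamma=c_2L/(nd)\le c_2$, where $c_2\le1/2304$ is a sufficiently small universal constant. Let $u_i^+,q_i^+,v_i^+$ be the posterior quantities after a $2p$-sample. Call item $i$ *stalled* if

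$$
v_i\ge e^{-\ell}\quad\text{and}\quad\mathbb E\sqrt{v_i^+}\ge(1-\gamma)\sqrt{v_i}.
$$

**Lemma 2.** *For every prior on $\mathcal Y$, the stalled set $S$ satisfies $W:=\sum_{i\in S}v_i\le64\ell Nd/\gamma$.*

*Proof.* Suppose otherwise. We construct an alteration that the valid procedure distinguishes better than Lemma 1 permits.

**Step 1: Stalled posteriors move little.** Fix $i\in S$ and omit its index. The variable $\xi=\sqrt{u^+q}-\sqrt{q^+u}$ satisfies $\mathbb E\xi^2=2v-2\sqrt v\,\mathbb E\sqrt{v^+}\le2\gamma v$. We deduce that

$$
\mathbb E(\sqrt{u^+}-\sqrt u)^2\le2\gamma v,\qquad
\mathbb E|u^+-u|\le\sqrt{8\gamma}\,v,\qquad
\operatorname{Ent}(u^+)\le18\ell\gamma v. \tag{9}
$$

For the first bound, write $u=\sin^2\vartheta$ and $u^+=\sin^2\vartheta^+$ with angles in $[0,\pi/2]$. Then $|\sin\vartheta^+-\sin\vartheta|\le|\sin(\vartheta^+-\vartheta)|=|\xi|$.

For the second, apply Cauchy–Schwarz to $u^+-u=\xi(\sqrt{u^+q}+\sqrt{q^+u})$. The last factor has second moment at most $4v$.

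For the third, take $z=u^+/u\le e^\ell$ in $z\log z-z+1\le9\ell(\sqrt z-1)^2$. This inequality holds because its left side is at most $(z-1)^2$ for $z\le4$, and at most $\ell z$ for $4<z\le e^\ell$.

By convexity, (9) also holds for the posterior given any subsample.

**Step 2: Choosing the rate and the alteration.** Let $\theta=1/(2\ell)$ and $\Psi(s)=\sum_{i\in S}\operatorname{Ent}(u_i^s)$. The rates $2p(1-\theta)^j$, $0\le j\le\ell$, lie in $[p,2p]$, and $0\le\Psi\le18\ell\gamma W$ there. By telescoping, some $s\in[p,2p]$ satisfies

$$
\Psi(s)-\Psi((1-\theta)s)\le18\gamma W. \tag{10}
$$

Put $\epsilon=32Nd/(\theta W)\le\gamma$. Form a random set $E'$ by including each item independently with probability $\theta$. Reset each $i\in E'\cap S$ to zero independently with probability $a_i=\epsilon u_i$. Let $P$ and $Q$ be the laws of an $s$-sample before and after this alteration.

**Step 3: The divergence is small.** Revealing $E'$ can only increase the divergence. The set $E'$ and the sample outside it have the same law in both experiments. Condition on them, and let $u_i^\circ$ be the resulting posterior probability of a zero. Apply Lemma 1 to the posterior on $E'$, with

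$$
\Gamma=\{i\in E'\cap S:u_i^\circ\ge u_i/4\},\qquad b_i=\epsilon u_i/u_i^\circ\le4\epsilon.
$$

Given $i\in E'$, the variable $u_i^\circ$ has the law of $u_i^{(1-\theta)s}$, and the lemma's leave-one-out posterior is $u_i^s$. Therefore, for $i\in S$ and conditional on $i\in E'$:

- The first bound in (9) gives $\Pr(i\notin\Gamma)\le8\gamma q_i$.
- The posterior variance has expectation at most $v_i$.
- The nonnegative conditional entropy term has expectation $\operatorname{Ent}(u_i^s)-\operatorname{Ent}(u_i^{(1-\theta)s})$.

Averaging and using (10), we obtain, for small enough $c_2$,

$$
\operatorname{KL}(P\|Q)\le s\theta W(16\epsilon\gamma+48\epsilon^2+72\epsilon\gamma)
\le136\cdot32\,s\gamma Nd\le Cc_2L<c_0L. \tag{11}
$$

**Step 4: The laws are distinguishable.** Let $f(y)=\sum_{i\in S}u_iy_i$, so that $\mathbb Ef=W$. Define

$$
\widehat f=\frac1s\sum_{i\in S:\,X_i=1}u_i.
$$

Feed the sample to the valid procedure in random order. This is a prefix of a uniform permutation whose length is independent of that permutation. Let $\mathcal A$ be the event that the procedure returns 1 within the sample and $\widehat f\ge W/2$.

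Under $P$, we have $\mathbb E(\widehat f-f)^2\le W/s$, and $sW\ge4096L/\gamma$. Splitting at $\mathbb E[f\mid X]$ and applying (9) gives

$$
\mathbb E|\widehat f-W|\le\sqrt{W/s}+\sqrt{8\gamma}\,W\le3\sqrt\gamma\,W.
$$

Thus $P(\widehat f<W/2)\le1/8$. The procedure errs with probability at most $1/4$ and needs more than $16n$ labels with probability at most $1/16$. By Chernoff's bound, the sample has fewer than $16n$ items with probability at most $e^{-8n}\le1/16$. Hence $P(\mathcal A)\ge1/2$.

Under $Q$, condition on the unaltered vector $y$. If $f(y)<W/4$, Chernoff's bound gives $\Pr(\widehat f\ge W/2)\le e^{-sW/12}\le\delta/2$.

If $f(y)\ge W/4$, the number of ones that are reset is a sum of independent indicators with mean $\theta\epsilon f(y)\ge8Nd$. It exceeds $4Nd$ except with probability $e^{-Nd}\le\delta/2$, since $Nd\ge256L$. The verdict is then reversed, and the procedure returns 1 with probability at most $\delta$.

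In both cases $Q(\mathcal A\mid y)\le3\delta/2$, so (5) contradicts (11). ∎

### B.3 Proof of Theorem 2

Fix a prior on $\mathcal Y$ and reveal $J=\lceil2\ell/\gamma\rceil$ independent $2p$-samples. Let $v_{i,j}$ be the posterior variance after $j$ of them. By concavity, both $v_{i,j}$ and $\sqrt{v_{i,j}}$ are supermartingales.

Call step $j\in\{0,\dots,J-1\}$ *idle* for item $i$ if $v_{i,j}<e^{-\ell}$ or $i$ is stalled under the current posterior. Call it *active* otherwise. Every posterior is a prior on $\mathcal Y$, so Lemma 2 gives

$$
\frac1N\sum_i\mathbb E[v_{i,J}\mathbf 1\{j\text{ idle for }i\}]
\le\frac1N\sum_i\mathbb E[v_{i,j}\mathbf 1\{j\text{ idle for }i\}]
\le\frac{64\ell d}\gamma+e^{-\ell}.
$$

After averaging over $j$, items with at least $J/2$ idle steps contribute at most twice this quantity to the final Bayes risk.

Let $m_{i,j}$ count the active steps before $j$. Each active step contracts $\sqrt{v_{i,j}}$ by a factor $1-\gamma$ in conditional expectation. Hence $\sqrt{v_{i,j}}(1-\gamma)^{-m_{i,j}}$ is a supermartingale, and

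$$
\mathbb E[v_{i,J}\mathbf 1\{m_{i,J}>J/2\}]\le(1-\gamma)^{J/2}\le e^{-\ell}.
$$

The final Bayes risk is therefore at most $V=128\ell d/\gamma+3e^{-\ell}$.

Given its size, the revealed set is uniform. Its expected size is at most $128nJ$, so it has at most $k=\min\{N,\lceil256nJ\rceil\}$ items with probability at least $1/2$. Bayes risk is nonincreasing in sample size. The Bayes risk from a uniform $k$-subset is thus at most $2V$, for every prior.

The $k$-label predictors form a compact convex set. Risk is continuous and convex in the predictor, and linear in the prior. The minimax theorem gives one predictor with risk at most $2V$ throughout $\mathcal Y$. Substituting $\gamma=c_2L/(nd)$ completes the proof. ∎

## C Proofs of the Cost Bounds

### C.1 Proof of Proposition 1

Before the verdict is forced, the last fraction in (2) lies in $[0,1]$. Direct calculation gives

$$
|D_{j,t}|\le2,\qquad \mathbb E[D_{j,t}\mid\text{past}]=\mu(y)-\tau,\qquad
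\operatorname{Var}(D_{j,t}\mid\text{past})\le\|y-g_j\|^2.
$$

Training leaves the components unchanged, so $M^\pm$ have the required supermartingale properties.

Fix $y\in\mathcal Y_j$ and omit $j$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, each bet raises the logarithm of this component by at least $\frac34\lambda\underline d-\lambda^2\|y-g\|^2$ in conditional expectation.

Let $Z$ count the bets and $J$ the rounds begun, so that $kJ\le Z+k$. Each training subset is independent of the history preceding its round. The component's final logarithm is at most $\Lambda=\log(3/(2\delta w))$. Optional stopping and $\lambda V\le\underline d/4$ give

$$
\Lambda\ge\tfrac34\lambda\underline d\,\mathbb EZ-\lambda^2Vk\,\mathbb EJ
\ge\tfrac12\lambda\underline d\,\mathbb EZ-\tfrac14\lambda\underline d\,k.
$$

Finally, $T\le Z+kJ\le2Z+k$, so $\mathbb ET\le2k+4\Lambda/(\lambda\underline d)$. ∎

### C.2 The Minimum Cost at a Given Margin

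**Lemma 3.** *If a valid procedure has $\mathbb E_yT\le n\le N/256$, then $n\,d(y)\ge L/128$.*

*Proof.* At least $N/4+Nd(y)$ labels equal the verdict of $y$. Flip a uniform subset of $h=\lfloor Nd(y)\rfloor+1$ of them, which reverses the verdict. On $y$, the procedure answers correctly within $4n$ labels with probability at least $1/2$. Such a run avoids the flipped items with probability at least $(1-16n/N)^h\ge e^{-32nh/N}$, and it then errs on the altered vector. Validity implies

$$
32n\{d(y)+1/N\}\ge L-\log2\ge L/2.
$$

The claim follows because $32n/N\le L/4$. ∎

### C.3 Proof of Theorem 3

A census costs $N$, which proves both bounds if $n>2^{-17}N$. Otherwise, choose a valid procedure with cost at most $2n$ and apply Lemma 3. Replace $n$ by $512n$, which changes the claimed bounds only by constant factors. We now have $1\le n\le N/256$ and $n\,d(y)\ge2L$ for every $y\in\mathcal Y$.

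Consider a nonempty subfamily with a common verdict and margins in $[d/2,2d]$. Then $n\ge L/d$ and $d\le3/2$. Put $\rho=dn^2/L\ge n$ and $x=\rho d^2/L$. We claim that it has a $k$-label predictor with risk bound $V$ satisfying

$$
k+L\left(\frac1d+\frac V{d^2}\right)\le C\Phi_d(\rho). \tag{12}
$$

If $x\ge1$, use a constant predictor with $k=V=1$, and note that $\Phi_d(\rho)\ge(\log2)L/d^2$. If $x<1$, apply Theorem 2 with $\ell=\lceil\log(1+1/x)\rceil$. It gives $k\le C\ell\rho$ and $V\le C\ell x$, which imply (12). Proposition 1, applied to the two verdict classes, now proves (4).

For (3), put $K=n^{4/3}L^{-1/3}$ and $d_j=2^j(L/n)^{2/3}$ for $j\in\mathbb Z$. Partition $\mathcal Y$ by verdict and by the margin intervals $(d_j,2d_j]$. At scale $j$,

$$
\Phi_{d_j}(d_jn^2/L)=2^jK\log(1+8^{-j})\le C2^{-|j|/2}K.
$$

By (12), all classes can share one training size $k\le CK$. A predictor that needs fewer labels is averaged over subsets of the training set, which does not increase its risk. Assign weight $w_j=2^{-|j|}/3$ to scale $j$ for each verdict. Proposition 1 bounds the expected cost at that scale by

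$$
CK+C(1+|j|)2^{-|j|/2}K=O(K),
$$

uniformly in $j$. This proves (3). ∎
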